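# Virtual Machine Allocation with I.I.D. Requests: Quantile Loss Determines the Competitive Ratio, and Rankings Nearly Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

Cloud allocators use lifetime predictions to pack virtual machines (VMs). The known worst-case guarantees grow with the range of lifetimes even when predictions are exact. We study the setting in which requests (size, features, lifetime) are i.i.d. from an arbitrary distribution, while arrival times are arbitrary but fixed in advance. For every such distribution, we determine up to universal constants the best competitive ratio for total machine time against the clairvoyant optimum, when the distribution is known. It is the smallest normalized quantile loss of a lifetime predictor. We then remove knowledge of the distribution. An allocator that can only compare VM scores matches the loss of the best monotone calibration of those scores, up to a constant factor and an additive $O(\log^* g)$, when sizes are at least $1/g$. This additive term is necessary. With numerical predictions that satisfy the $(\alpha,\beta)$ error assumption of Barbalho et al., we obtain the optimal ratio $O(\alpha\beta)$. In particular, exact lifetimes give a constant ratio for i.i.d. requests.

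## 1 Introduction

A cloud provider pays for a server as long as any VM runs on it. One long-lived VM placed among short-lived ones can therefore waste almost an entire machine. For this reason, the allocators of Microsoft Azure (Barbalho et al., 2023) and Google (Ling et al., 2025) consult learned models of VM lifetime.

The underlying problem is dynamic bin packing. Let $\mu$ be the ratio of the longest lifetime to the shortest. With exact lifetimes, the best deterministic competitive ratio is $\Theta(\sqrt{\log\mu})$ (Azar & Vainstein, 2019). Barbalho et al. (2023) obtain $O(\alpha\beta\log(\alpha\beta\mu))$ if no VM outlives its prediction by more than a factor $\alpha$, and no prediction exceeds $\beta$ times the expected lifetime.

These results leave three questions. First, natural error models, such as log-normal noise, have no finite $\alpha$. Which property of a predictor decides how well one can pack? Second, does the dependence on $\mu$ remain when requests come from a stable distribution, as is assumed when a predictor is trained? Third, Barbalho et al. (2023, §B.5) report that contrastive learning improved their predictions, but that allocation algorithms for contrastive or ranking predictions were lacking. Can one allocate from rankings alone?

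In this paper, we answer these questions for a single resource and i.i.d. requests. An adversary chooses the arrival times in advance, so the load may have bursts and lulls at every time scale.

1. **The value of a predictor.** For a VM with size $s$, features $X$ and lifetime $L$, define
$$\kappa=\min_{\tau=\tau(s,X)}\frac{\mathbb E[s\tau+(L-\tau)^+]}{\mathbb E[sL]}.$$
For every known request distribution, the optimal competitive ratio is $\Theta(\kappa)$, with universal constants (Theorem 1).

2. **Rankings.** Suppose the distribution is unknown, scores can only be compared, and sizes are at least $1/g$. We achieve ratio $O(\kappa^\uparrow+\log^*g)$, where $\kappa^\uparrow$ restricts $\tau$ to nondecreasing functions of the score. The term $\log^*g$ is needed even for perfect rankings (Theorem 2).

3. **Numerical predictions.** Under the $(\alpha,\beta)$ assumption, we achieve the optimal ratio $O(\alpha\beta)$ for arbitrary sizes, without knowing the distribution, $\alpha$ or $\beta$ (Theorem 3).

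None of these bounds involves $\mu$. The i.i.d. assumption is not made in the worst-case results above, and Example 2 shows that rankings are of little use without some such assumption. For an adversarially changing mix of $d$ known distributions, each with parameter at most $\kappa$, we obtain $O(\kappa+\sqrt{\kappa d})$ (Corollary 1).

## 2 Background and motivation

### 2.1 Tails matter

A machine is released when its last VM leaves. The useful statistic of a lifetime thus depends on how many VMs share a machine.

**Example 1.** *Suppose that $n\gg g$ VMs of size $1/g$ arrive together, with independent exponential lifetimes of mean 1. An allocator that knows the lifetimes sorts them and pays about $n/g$. An allocator that does not know them pays about $\ln g$ for each full machine. This number is the $(1-1/g)$-quantile of the lifetime.*

Theorem 1 shows that, for every distribution, such a single batch is the hardest arrival pattern up to a constant factor.

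### 2.2 Rankings need a stable workload

The next example adapts the instance in Theorem 2 of Barbalho et al. (2023).

**Example 2.** *At time 0, $g^2$ VMs of size $1/g$ arrive. Each is independently long (lifetime $g$) with probability $1/g$, and otherwise short (lifetime 1). VM $j$ receives score $j$ if it is short and $2g^2+1-j$ if it is long, so every long VM outranks every short one. Yet each new VM ranks above all earlier short VMs and below all earlier long ones, whatever its own lifetime.*

*Let $N$ be the number of machines on which a comparison-based allocator places a long VM. At least $g^2-gN$ VMs are placed on a machine that has no long VM yet, and each such placement is long with probability $1/g$. Hence $\mathbb EN\ge g-\mathbb EN$, and the expected cost is at least $g^2/2$. Separating long from short costs at most $3g$ in expectation. The ratio is at least $\mu/6$.*

## 3 Basic algorithms

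### 3.1 Allocation with a known distribution

**Model.** VMs $1,\dots,n$ arrive at times $0\le a_1\le\dots\le a_n$. The times and $n$ are fixed in advance and unknown to the algorithm. The triples $(s_j,X_j,L_j)$ are i.i.d. from a *workload* $\mathcal D$, with $s\in(0,1]$, $L>0$ and $\mathbb EL<\infty$.

On arrival, VM $j$ reveals $(s_j,X_j)$ and must be placed on a machine of capacity 1. It stays there during $[a_j,a_j+L_j)$. Departures are observed when they occur. The cost is the total time for which machines are nonempty. Algorithms may be randomized.

Let OPT be the least cost when all arrivals and realized lifetimes are known. The competitive ratio is the supremum of $\mathbb E\,\mathrm{cost}/\mathbb E\,\mathrm{OPT}$ over arrival sequences. Writing span for the time during which some VM is alive, we have the standard bounds
$$\mathrm{OPT}\ge \mathrm{span},\qquad \mathrm{OPT}\ge\sum_j s_jL_j. \tag{1}$$
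All constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal.

**The loss.** For a predictor $\tau=\tau(s,X)\ge0$, let
$$\mathrm{loss}(\tau)=\mathbb E[s\tau+(L-\tau)^+]=\mathbb E[sL]+\mathbb E\big[s(\tau-L)^++(1-s)(L-\tau)^+\big].$$
The last term is the quantile loss at level $1-s$, which is minimized by a conditional $(1-s)$-quantile of $L$. Put $\kappa(\mathcal D)=\min_\tau\mathrm{loss}(\tau)/\mathbb E[sL]\ge1$.

**Algorithm.** Round sizes up to powers of two. Give each VM a *lease* $\ell$, which is its prediction rounded up to a power of two (zero stays zero). The algorithm uses a table $w(\sigma,\lambda)$, indexed by sizes $\sigma$ and positive leases $\lambda$. For now, $w(\sigma,\lambda)=\sigma\Pr[s=\sigma,\ell=\lambda]$. Let $V=\sum_{\sigma,\lambda}\lambda\,w(\sigma,\lambda)$.

Lay the leases out along $[0,1)$ in increasing order, giving $\lambda$ an interval $J_\lambda$ of length $\lambda\sum_\sigma w(\sigma,\lambda)/V$. Each dyadic interval $B\subseteq[0,1)$ has its own *pool*, which is an ordered list of machines. A pool of length $2^{-h}$ has *level* $h$, and the pool $[0,1)$ is the *root*. The share of size $\sigma$ in $B$ is
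$$\phi_\sigma(B)=\frac1{V|B|}\sum_\lambda\lambda\, w(\sigma,\lambda)\frac{|J_\lambda\cap B|}{|J_\lambda|},$$
where empty intervals $J_\lambda$ are omitted. These shares sum to 1. For each $\sigma\le1/64$, every machine of $B$ has
$$c_\sigma(B)=\big\lfloor(\phi_\sigma(B)/2+\sqrt\sigma/8)/\sigma\big\rfloor$$
slots of size $\sigma$. The slots have total size at most 1.

A *cell* is a time interval $[k2^i,(k+1)2^i)$, with integers $i$ and $k\ge0$. Each VM measures the arrival rate at the time scale of its own lease. The higher this rate, the narrower the range of leases with which it shares machines.

**Algorithm 1**

> For each incoming VM $j$:
> 1. If $\ell_j=0$ or $s_j>1/64$, give it a private machine and skip the remaining steps.
> 2. Take the cell of length $\ell_j$ containing $a_j$. Let $N$ count the arrivals so far in this cell, of all sizes and leases, including $j$.
> 3. Let $h$ be the least nonnegative integer with $NV/\ell_j\le2^h$.
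> 4. Draw $z_j$ uniformly from $J_{\ell_j}$, and take the level-$h$ pool containing $z_j$.
> 5. Use the first machine of this pool that has a free slot of size $s_j$.

**Theorem 1.** *Let requests be i.i.d. from any workload $\mathcal D$.*

*(a) For any predictor $\tau$ of finite loss, Algorithm 1, given the law of $(s,\tau)$, has expected cost*
$$O\big(\mathbb E\,\mathrm{span}+n\cdot\mathrm{loss}(\tau)\big).$$
*With the best $\tau$, it is $O(\kappa(\mathcal D))$-competitive.*

*(b) Every online algorithm, even one that knows $\mathcal D$, has competitive ratio at least $0.3\,\kappa(\mathcal D)$.*

For example, let all sizes be $1/g$. If $L$ is exponential given $X$, then $\kappa=1+\ln g$. If $\ln L$ is normal with variance $v^2$ given $X$, then $\kappa=g\,\Phi\big(v-\Phi^{-1}(1-1/g)\big)$, where $\Phi$ is the standard normal distribution function. Neither model has bounded multiplicative error.

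The request mix may also change over time.

**Corollary 1.** *Let $\mathcal D_1,\dots,\mathcal D_d$ be known workloads with $\kappa(\mathcal D_i)\le\kappa$. Suppose an adversary fixes in advance an arrival time and a type $i$ for each VM. The VM is drawn independently from $\mathcal D_i$ and reveals its type on arrival. Then there is an $O(\kappa+\sqrt{\kappa d})$-competitive algorithm.*

Appendix A proves both statements.

### 3.2 Learning lifetimes from rankings

Now $X$ is a real score and $\mathcal D$ is unknown. The algorithm observes sizes, arrivals, departures, and comparisons between scores. It breaks ties using independent uniform labels. Sizes are again rounded up to powers of two.

**Epochs and classes.** For $m=1,2,4,\dots$, *epoch $m$* consists of VMs $2m+1,\dots,4m$. It uses the samples $A=\{1,\dots,m\}$ and $A'=\{m+1,\dots,2m\}$. For a score $y$, let $r(y)$ be the total size of the VMs in $A$ that outrank $y$. The score is *top* if $r(y)<1$. It has *class* $k\ge0$ if $2^k\le r(y)<2^{k+1}$. We consider only classes for which $2^k$ is at most the total size of $A$, so $2^k\le m$.

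Sort $A$ by decreasing score, and let $A_k$ be its longest prefix of total size less than $2^{k+1}$. Define
$$w_k(\sigma)=\frac{\sqrt\sigma+\sigma\cdot\#\{i\in A_k:s_i=\sigma\}}m .$$

**Leases.** The *probes* of class $k$ are the class-$k$ VMs among the first $m_k=\lceil m/2^k\rceil$ members of $A'$. Let $M_k$ be their largest lifetime, or 0 if there are none. The lease $\lambda_k$ is $M_k$ rounded up to a power of two, with zero again unchanged.

Some probes may still be running when the epoch starts, at time $t_0=a_{2m+1}$. For $i\in\mathbb Z$, *phase $i$* consists of the epoch's arrivals in $[t_0+2^i,t_0+2^{i+1})$. Class $k$ is *ready* in phase $i$ if $\lambda_k\le2^i$. Every probe arrived by $t_0$, so the ready classes and their leases are known when the phase begins. At time $t_0$ itself, no class is ready.

**Top VMs.** The sample says too little about the highest scores, so we pack them separately. For a top VM $j$, let $R_j\in(0,2)$ be $s_j$ plus the total size of the VMs in $A$ that outrank it. Set $b_0=2$, $b_1=1/2$, and $b_{i+1}=2^{-1/b_i}$ for $i\ge1$.

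Throughout, *Next-Fit* ignores departures. It starts a new machine whenever the total size ever assigned to the current machine would exceed 1.

**Algorithm 2**

> Give VMs 1 and 2 private machines. For each later VM $j$:
> 1. If $j$ is top, find $i$ with $b_{i+1}<R_j\le b_i$ and use Next-Fit in pool $Q_i$. These pools persist across epochs.
> 2. If $j$ has a class $k$ that is not ready, use Next-Fit in a *waiting pool* reserved for this epoch and class.
> 3. If $j$ has a ready class $k$, give it lease $\lambda_k$ and pass it to a copy of Algorithm 1 reserved for this phase. The copy counts all arrivals of the phase. Its table $w(\sigma,\lambda)$ is the sum of $w_k(\sigma)$ over ready classes with $\lambda_k=\lambda$.

**Theorem 2.** *Let requests be i.i.d. from an unknown workload with sizes at least $1/g$, for an integer $g\ge2$.*

*(a) For every nonnegative nondecreasing function $\tau$ of the score, Algorithm 2 has expected cost*
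$$O\big(\log^*g\cdot\mathbb E\,\mathrm{span}+n\cdot\mathrm{loss}(\tau)\big).$$
*It is therefore $O(\kappa^\uparrow+\log^*g)$-competitive, where $\kappa^\uparrow$ is the infimum of $\mathrm{loss}(\tau)/\mathbb E[sL]$ over these functions.*

*(b) Every randomized comparison-based algorithm that does not know the workload has ratio $\Omega(\log^*g)$ on some workload in which all sizes are $1/g$ and the lifetime is a nondecreasing function of the score.*

If the conditional $(1-s)$-quantile of the lifetime is a nondecreasing function of the score, then $\kappa^\uparrow=\kappa$. For perfect rankings $\kappa^\uparrow=1$, and the optimal ratio is $\Theta(\log^*g)$. The proof is in Appendix B.

### 3.3 Numerical predictions

Suppose the score is a predicted lifetime $\hat\ell>0$. Only the treatment of top VMs changes. Let $p_j$ be $\hat\ell_j$ rounded up to a power of two, and let $T_j=\max_{i\le j}p_i$. Call a top VM $j$ *early* if the VMs $i\le j$ with $p_i=p_j$ have total size at most $p_j/(2T_j)$.

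**Algorithm 3**

> Run Algorithm 2 with step 1 replaced as follows. Early VMs with the same value of $T_j$ share one machine. All other top VMs go to a single Next-Fit pool.

The early VMs fit, because $p/(2T)$ sums to at most 1 over the powers of two $p\le T$. The error condition of Barbalho et al. (2023) takes the following form in this model.

**Assumption 1.** *There are $\alpha,\beta\ge1$ such that, almost surely, $L\le\alpha\hat\ell$ and $\hat\ell\le\beta\,\mathbb E[L\mid s,\hat\ell]$.*

**Theorem 3.** *Let requests be i.i.d. from an unknown workload with arbitrary sizes. For every $\alpha>0$, Algorithm 3 has expected cost*
$$O\big(\mathbb E\,\mathrm{span}+\alpha\,\mathbb E\max_j\hat\ell_j+n\cdot\mathrm{loss}(\alpha\hat\ell)\big).$$
*Under Assumption 1 it is $O(\alpha\beta)$-competitive, and the linear dependence on $\alpha\beta$ cannot be improved.*

The proof is in Appendix C.

## 4 Related Work

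**Dynamic bin packing.** Without lifetime information, the optimal ratio is $\Theta(\mu)$ (Li et al., 2014). Azar & Vainstein (2019) obtain $O(\sqrt{\log\mu})$ with exact lifetimes by combining shared machines with machines dedicated to one lifetime class. Our tree of pools extends that idea to many levels. Buchbinder et al. (2021) reach a constant ratio when the future load is also known, whereas we use no load forecast. Stationary Poisson models are usually studied in a large-system limit; see, e.g., Stolyar (2024).

**Lifetime predictions.** Liu & Tang (2022) give the deterministic ratio $O(\min\{\varepsilon^2+\varepsilon\sqrt{\log\mu},\mu\})$ for worst-case multiplicative error $\varepsilon$. Barbalho et al. (2023) allow random lifetimes and show that rare underestimates can force a ratio of $\Omega(\mu)$. Theorem 1 quantifies this effect for every workload. Ling et al. (2025) deploy distributional predictions, and Lee & Tang (2026) compare the known algorithms on cloud traces. Order predictions have been studied for completion-time scheduling (Lindermayr & Megow, 2022). We know of no earlier guarantee for them in dynamic bin packing.

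**Tools.** Quantile regression is due to Koenker & Bassett (1978). Our minimization over $\tau$ is the formula of Rockafellar & Uryasev (2000) for conditional value-at-risk. Lemma 1 uses the upcrossing argument for nonnegative martingales (Dubins, 1962). The tower of thresholds $b_i$ resembles constructions for range queries (Yao, 1982).

## 5 Conclusion

For i.i.d. requests, the competitive ratio that a predictor permits is governed by its quantile loss at level $1-s$. This suggests a training objective that depends on VM size. Calibration matters much less: using only rankings adds $\Theta(\log^*g)$ to the ratio in the worst case. Our constants are large, and we have not evaluated the algorithms on traces. Correlated requests, and arrival times that react to earlier requests, remain open.

## A Proof of Theorem 1

In the appendices we call VMs *jobs*. In all upper bounds, sizes are the rounded sizes, which at most doubles the loss.

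We use two Chernoff bounds for a sum $N$ of independent indicators (Mitzenmacher & Upfal, 2005, Theorems 4.4 and 4.5):
$$\Pr[N\ge x]\le2^{-x}\ \text{ for }x\ge6\,\mathbb EN,\qquad \Pr[N\le\mathbb EN/2]\le e^{-\mathbb EN/8}.$$

### A.1 The upper bound

The key step is deterministic. For a pool $B$, let $\mathrm{span}(B)$ be the measure of the union of the lease intervals $[a_j,a_j+\ell_j)$ of its jobs.

**Lemma 1.** *For every table and every sequence of $n$ arrivals,*
$$\sum_{B\ne\mathrm{root}}\mathrm{span}(B)\le32\,nV.$$

*Proof.* Define the *density* of a cell $I$ as $V/|I|$ times the total number of arrivals in $I$. For $z\in J_\lambda$, let $\rho_z(t)$ be the density of the cell of length $\lambda$ containing $t$. Then $\int\rho_z(t)\,dt=nV$.

Fix a level $h\ge1$ and put $\theta=2^{h-2}$. Call a cell *high* if its density exceeds $2\theta$, and *low* if its density is at most $\theta$. All sufficiently long cells are low. For a level-$h$ pool $B$, let
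$$H_B=\{t:\rho_z(t)>2\theta\text{ for some }z\in B\}.$$
This set is a union of high cells. By the minimality of $h$ in step 3, these include the cell of every job sent to $B$. Take the maximal ones, which are disjoint, and extend each to the right by its own length. The result covers all lease intervals of $B$, so $\mathrm{span}(B)\le2|H_B|$.

Call a pair $(t,B)$ with $t\in H_B$ *flat* if $\rho_z(t)>\theta$ for all $z\in B$, and *mixed* otherwise.

At time $t$, the number of flat pools of level $h$ is at most $2^h|\{z:\rho_z(t)>2^{h-2}\}|$. The powers $2^h$ below $4\rho$ sum to at most $8\rho$. Hence the flat pairs of all levels contribute at most
$$8\int\!\!\int_0^1\rho_z(t)\,dz\,dt=8nV$$
to $\sum_B|H_B|$.

For mixed pairs, fix $h$ and scan the cells containing $t$ from long to short. Start in state low. Switch to high at the first high cell, switch back at the next low cell, and so on. If $(t,B)$ is mixed, then $B$ meets $J_\lambda$ and $J_{\lambda'}$ for some $\lambda<\lambda'$ such that one of the two corresponding cells is high and the other is low. A switch then occurs at a length in $[\lambda,\lambda')$. These ranges are disjoint for distinct level-$h$ pools, because leases are laid out in increasing order. So the number of mixed pools is at most twice the number of switches to high.

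Let $\mathcal C_k$ be the family of cells at which some $t$ makes its $k$-th switch to high. Its members are disjoint. The maximal low cells inside a high cell $I$ contain at most $\theta|I|/V$ arrivals, which is less than half of the arrivals in $I$. By induction, $\mathcal C_k$ contains at most $n2^{1-k}$ arrivals, so its total length is at most $nV2^{1-k}/(2\theta)$. Summing over $k$, mixed pairs of level $h$ contribute at most $2nV/\theta=8nV2^{-h}$. Summing over $h\ge1$ gives $8nV$.

Thus $\sum_B|H_B|\le16nV$, and the lemma follows. □

We state the next lemma for an inexact table, as needed in Appendix B. We also allow *blank* jobs, with $\ell=L=0$, which count as arrivals and cost nothing.

**Lemma 2.** *Let $(s_j,\ell_j,L_j)$ be i.i.d., and suppose that for some $Z\ge1$,*
$$\sigma\Pr[s=\sigma,\ell=\lambda]\le Z\,w(\sigma,\lambda)\quad\text{for all }\sigma\text{ and all }\lambda>0. \tag{2}$$
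*Put $\delta=\mathbb E(L-\ell)^+$ and $K=\lceil96Z\rceil$. On each of the first $K$ root machines, disregard the time during which it runs a job within its lease. The remaining cost of Algorithm 1 has expectation $O(nZV+n\delta)$.*

*Proof.* By (2), $\mathbb E[s\ell]\le ZV$, and hence $\mathbb E[sL]\le ZV+\delta$. A job adds at most its lifetime to the cost. We charge three kinds of jobs in this way and then bound the rest.

*Private jobs.* These satisfy $L\le64s\ell+(L-\ell)^+$, so they cost at most $n(64ZV+\delta)$ in expectation. If $V=0$, all jobs are private and we are done.

*Jobs in bad pools.* For $\sigma\le1/64$, define two measures on $[0,1)$, counting only jobs with positive leases:
$$\nu_\sigma(B)=\mathbb E[\ell\,\mathbf 1\{s=\sigma,z\in B\}],\qquad o_\sigma(B)=\mathbb E[(L-\ell)^+\mathbf 1\{s=\sigma,z\in B\}].$$
Call a pool $B$ *bad* for $\sigma$ if $o_\sigma(B)>\nu_\sigma(B)$. The union $U_\sigma$ of these pools is the disjoint union of the maximal ones, so $\nu_\sigma(U_\sigma)\le o_\sigma(U_\sigma)$. Jobs sent to a pool that is bad for their size therefore have expected total lifetime at most
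$$n\sum_\sigma\big(\nu_\sigma(U_\sigma)+o_\sigma(U_\sigma)\big)\le2n\delta.$$

*Other jobs placed beyond the first $K$ machines of their pool.* Condition on $(s_j,\ell_j,L_j,z_j)$. This fixes the size $\sigma$ of job $j$ and its pool $B$, say of level $h$. Suppose $B$ is not bad for $\sigma$. Let $N$ count the earlier size-$\sigma$ jobs of $B$ that are alive at $a_j$.

Since step 2 counts all arrivals, the level of job $i$ is a deterministic function $h_i(\ell_i)$ of its own lease. Thus $N$ is a sum of independent indicators. Since jobs are identically distributed,
$$\mathbb EN=\mathbb E\Big[\mathbf 1\{s=\sigma,z\in B\}\cdot\#\{i<j:h_i(\ell)=h,\ a_i>a_j-L\}\Big].$$
A cell of length $\ell$ contains at most $2^h\ell/V$ indices with $h_i(\ell)=h$. A window of length $L$ meets at most $L/\ell+2$ such cells. Also, (2) gives $\nu_\sigma(B)\le ZV2^{-h}\phi_\sigma(B)/\sigma$. Therefore
$$\mathbb EN\le\frac{2^h}V\big(3\nu_\sigma(B)+o_\sigma(B)\big)\le\frac{4Z\phi_\sigma(B)}\sigma .$$
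The number rounded down in the definition of $c=c_\sigma(B)$ is at least 1, so
$$c\ge\frac{\phi_\sigma(B)}{4\sigma}+\frac1{16\sqrt\sigma}.$$
Hence $Kc\ge6\,\mathbb EN$. Job $j$ passes the first $K$ machines only if $N\ge Kc$, which has probability at most $2^{-Kc}\le2^{-6/\sqrt\sigma}\le\sigma$. These jobs have expected total lifetime at most $n\,\mathbb E[sL]\le n(ZV+\delta)$.

*The remaining jobs.* They occupy the first $K$ machines of each pool. Their time beyond their leases totals at most $n\delta$ in expectation. By Lemma 1, their time within their leases costs at most $32KnV$ outside the root. Inside the root it is disregarded. □

For Theorem 1(a), the exact table satisfies (2) with $Z=1$. Both $V$ and $\delta$ are $O(\mathrm{loss}(\tau))$, and the disregarded time is at most $96\cdot\mathrm{span}$. This gives the cost bound, and (1) gives the competitive ratio. □

*Proof of Corollary 1.* Let $q=\lceil\sqrt{d/\kappa}\rceil$. Give private machines to jobs of original size above $1/q$. By (1), they cost at most $q\cdot\mathrm{OPT}$. From now on treat them as blank.

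Multiply the other original sizes by $q$, and run Algorithm 1 separately for each type, with the best predictor of $\mathcal D_i$. Each simulated machine has true load at most $1/q$. So the first 96 root machines of all types fit on $96\lceil d/q\rceil$ physical machines, each costing at most span. Scaling multiplies each loss by at most $q$. By Lemma 2 and (1), the remaining expected cost is $O(q\kappa)\,\mathbb E\,\mathrm{OPT}$. The ratio is $O(d/q+q\kappa)=O(\kappa+\sqrt{\kappa d})$. □

### A.2 Necessity of a small quantile loss

Release $n$ jobs at time 0. Condition on all $(s_j,X_j)$ and on the algorithm's coins. No departure precedes any placement, so the packing is now fixed and the lifetimes remain independent.

For a machine $M$, let $P(t)=\sum_{j\in M}\Pr[L_j>t]$ and $t_M=\inf\{t\ge0:P(t)\le1\}$. The machine is busy at time $t$ with probability at least $1-e^{-P(t)}\ge(1-1/e)\min\{1,P(t)\}$. Its jobs have total size at most 1, so
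$$\int_0^\infty\min\{1,P(t)\}\,dt=t_M+\sum_{j\in M}\mathbb E(L_j-t_M)^+\ge\sum_{j\in M}\min_{t\ge0}\big(s_jt+\mathbb E(L_j-t)^+\big).$$
Summing over machines and removing the conditioning gives
$$\mathbb E\,\mathrm{cost}\ge(1-1/e)\,\kappa\, n\,\mathbb E[sL].$$

Offline, sort the jobs by decreasing lifetime and apply Next-Fit. The jobs of one machine, together with the first job of the next, have total size above 1. All of them live at least as long as the next machine is busy. Each job is counted at most twice in this way, so $\mathrm{OPT}\le\max_jL_j+2\sum_js_jL_j$.

Since $\mathbb EL<\infty$, we have $\mathbb E\max_jL_j=o(n)$. Letting $n\to\infty$, the ratio is at least $(1-1/e)\kappa/2>0.3\kappa$. This proves Theorem 1(b). □

## B Proof of Theorem 2

Replace each score, together with its tie-breaking label, by its percentile $Y$. Then $Y$ is uniform on $(0,1)$, and $\tau$ is a nondecreasing function of $Y$. Write $\tau_j=\tau(Y_j)$ and $L_{\max}=\max_jL_j\le\mathrm{span}$.

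Next-Fit uses at most $1+2x$ machines for jobs of total size $x$. We also use the following accounting.

**Lemma 3.** *Suppose a set $Q$ of jobs is packed so that no machine receives a job after a later machine has been started. Let $S_Q$ be the amount of time, between the first and last arrivals in $Q$, during which a job of $Q$ is alive. Let $N_t$ count the machines that receive a job with $\tau_j>t$. The cost is at most*
$$S_Q+\int_0^{L_{\max}}N_t\,dt+\sum_{j\in Q}(L_j-\tau_j)^+.$$

*Proof.* The periods between each machine's first and last arrivals do not overlap, so they contribute at most $S_Q$. After its last arrival, a machine $M$ stays busy for at most $\max_{j\in M}\min\{L_{\max},\tau_j\}+\sum_{j\in M}(L_j-\tau_j)^+$. Sum this over $M$. □

### B.1 Jobs that are not top

Fix an epoch $m$. For $S\subseteq A$, define
$$Z(S)=\max\Big\{1,\ \sup_{\sigma,y}\frac{m\Pr[s=\sigma,Y>y]}{\sigma^{-1/2}+\#\{i\in S:s_i=\sigma,Y_i>y\}}\Big\},$$
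and let $Z=Z(A)$. If $y$ has class $k$, every job of $A$ above $y$ belongs to $A_k$. Letting $y$ decrease to the lower end of the class gives the first inequality below. The second uses $\sum_\sigma\sqrt\sigma<4$.
$$\sigma\Pr[s=\sigma,\text{ class }k\mid A]\le Z\,w_k(\sigma),\qquad\sum_\sigma w_k(\sigma)\le6\cdot2^k/m. \tag{3}$$

**Lemma 4.** *For each $i\in A$, we have $Z\le Z(A\setminus\{i\})$ and $\mathbb EZ(A\setminus\{i\})=O(1)$.*

*Proof.* Removing a job can only decrease the denominators. If $m=1$, both quantities equal 1, so let $m\ge2$.

Fix $\sigma$. Put $u(y)=m\Pr[s=\sigma,Y>y]$, which is continuous. Let $N(y)$ be the count in the denominator for $S=A\setminus\{i\}$. It is binomial with mean at least $u(y)/2$. For $x\ge8$ and an integer $k\ge0$, put $u_k=2^kx\sigma^{-1/2}$. Let $y_k$ be the largest solution of $u(y)=u_k$, if one exists.

Suppose the ratio exceeds $x$ at some $y$. Then $u_k\le u(y)<2u_k$ for some $k$, and $N(y_k)\le N(y)<u(y)/x<u_k/4$. For a given $k$, the event $N(y_k)<u_k/4$ has probability at most $e^{-u_k/16}$. Summing over $k$ and over $\sigma=1,\frac12,\frac14,\dots$ gives $\Pr[Z(A\setminus\{i\})>x]=O(e^{-x/16})$. □

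Let $\bar\tau_k=\sup\{\tau(y):r(y)\ge2^k\}$, which bounds $\tau$ on class $k$. Define
$$G=\sum_k2^k(\bar\tau_k+\lambda_k),\qquad\Delta=\sum_k\mathbb E\big[(L-\lambda_k)^+\mathbf 1\{\text{class }k\}\mid A,A'\big],$$
where the expectation in $\Delta$ is over a fresh job.

**Lemma 5.** *We have $\mathbb E[ZG]=O(m\cdot\mathrm{loss}(\tau))$ and $m\,\mathbb E\Delta\le\mathbb EG$.*

*Proof.* If $\bar\tau_k>t$, the jobs of $A$ with $\tau_i>t$ have total size at least $2^k$. Hence $\sum_{k:\bar\tau_k>t}2^k\le2\sum_{i\in A}s_i\mathbf 1\{\tau_i>t\}$. Integrating over $t$ gives
$$\sum_k2^k\bar\tau_k\le2\sum_{i\in A}s_i\tau_i.$$
Next,
$$\mathbb E[M_k\mid A]\le\bar\tau_k+m_k\,\mathbb E[(L-\tau)^+\mathbf 1\{\text{class }k\}\mid A].$$
Since $\lambda_k\le2M_k$ and $m\le2^km_k\le2m$, we obtain
$$\mathbb E[G\mid A]\le6\sum_{i\in A}s_i\tau_i+4m\,\mathbb E(L-\tau)^+.$$
By Lemma 4 and independence, $\mathbb EZ=O(1)$ and
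$$\mathbb E[Zs_i\tau_i]\le\mathbb EZ(A\setminus\{i\})\cdot\mathbb E[s\tau]=O(\mathbb E[s\tau]).$$
The first claim follows.

For the second claim, condition on $A$ and put $p(t)=\Pr[L>t,\text{ class }k]$. Then
$$\mathbb E[(L-M_k)^+\mathbf 1\{\text{class }k\}]=\int_0^\infty p(1-p)^{m_k}\,dt\le\int_0^\infty\frac{1-(1-p)^{m_k}}{m_k}\,dt=\frac{\mathbb EM_k}{m_k}.$$
Multiply by $m$, use $M_k\le\lambda_k$, and sum over $k$. □

**Lemma 6.** *Steps 2 and 3 of Algorithm 2 have total expected cost $O(\mathbb E\,\mathrm{span}+n\cdot\mathrm{loss}(\tau))$, for arbitrary sizes.*

*Proof.* Fix epoch $m$ and condition on all data of $A$ and $A'$. The at most $2m$ jobs of the epoch are still i.i.d.

The waiting pool of class $k$ receives jobs only during $[t_0,t_0+\lambda_k]$. By (3), their expected total size is at most $12Z2^k$. By Lemma 3, the waiting pools together have expected cost at most
$$\sum_k\big(\lambda_k+(1+24Z2^k)\bar\tau_k\big)+2m\,\mathbb E(L-\tau)^+=O(ZG+m\cdot\mathrm{loss}(\tau)).$$

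In each phase, regard top jobs and jobs of unready classes as blank. By (3), Lemma 2 applies with this $Z$, with $V\le6G/m$, and with $\delta\le\Delta$. Over all phases, the cost covered by that lemma is $O(ZG+m\Delta)$.

It remains to bound the disregarded root time. Let $S_m$ be the amount of time, between the epoch's first and last arrivals, during which one of its jobs is alive. The leases of phase $i$ lie in $[t_0+2^i,t_0+2^{i+2})$, so at any time at most two phases have a running lease. All leases end within $\max_k\lambda_k\le G$ of the last arrival. The disregarded time is therefore at most $2\lceil96Z\rceil(S_m+G)$.

The variable $S_m$ is independent of $Z$. By Lemmas 4 and 5, the epoch costs $O(\mathbb ES_m+m\cdot\mathrm{loss}(\tau))$ in expectation. Over the nonempty epochs, $\sum_mS_m\le\mathrm{span}$ and $\sum_mm\le n$. □

### B.2 Top jobs

Here we condition on the unordered collection of all $n$ requests, including their lifetimes. Their order is then uniformly random.

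**Lemma 7.** *Under this conditioning, fix a set $F$ of requests of total size $W>0$, and numbers $a,b>0$. Let $Q$ be a Next-Fit pool whose jobs all satisfy $R_j\le b$. Suppose that whenever job $j$ belongs to $Q\cap F$, the members of $F$ among the first $j$ jobs have total size above $a$. Then the expected number of machines of $Q$ that receive a job of $F$ is at most*
$$2+8b\big(1+\ln^+(W/a)\big).$$

*Proof.* Let $\mathcal E_j$ be the event that the members of $F$ among the first $j$ jobs have total size above $a$. By Markov's inequality, $\Pr[\mathcal E_j]\le\min\{1,jW/(na)\}$.

Let $j$ belong to epoch $m$. Condition on the unordered set of the first $j$ requests, which determines $\mathcal E_j$. Condition also on the unordered set of the $m+1$ requests in positions $A\cup\{j\}$. Job $j$ is uniform among these. The choices that give $R_j\le b$ form a prefix in decreasing score order, and this prefix has total size at most $b$. Since $j\le4m$,
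$$\mathbb E[s_j\mathbf 1\{R_j\le b\}\mathbf 1_{\mathcal E_j}]\le\frac b{m+1}\Pr[\mathcal E_j]\le4b\min\Big\{\frac1j,\frac W{na}\Big\}.$$
By comparison with an integral, the sum over $j\le n$ is at most $4b(1+\ln^+(W/a))$.

The jobs $j\in Q$ for which $\mathcal E_j$ holds form a suffix of $Q$ that contains $Q\cap F$. A suffix of total size $x$ meets at most $2+2x$ Next-Fit machines. □

Apply Lemma 7 to $Q_i$ with $F=\{j:\tau_j>t\}$, $a=b_{i+1}$ and $b=b_i$. Its hypothesis holds: if $j\in Q_i\cap F$, then $R_j>a$, and by monotonicity every job counted in $R_j$ belongs to $F$.

Let $W_t$ be the total size of $F$. Since $b_i\ln(1/b_{i+1})\le2\ln2$ and $\ln^+W_t\le W_t$, we get
$$\mathbb EN_t\le30+8b_iW_t.$$
This also holds when $F$ is empty. The conditioning fixes $L_{\max}$ and $\int_0^\infty W_t\,dt=\sum_js_j\tau_j$. Applying Lemma 3 and removing the conditioning, $Q_i$ has expected cost at most
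$$31\,\mathbb E\,\mathrm{span}+8b_i\,n\,\mathbb E[s\tau]+\mathbb E\sum_{j\in Q_i}(L_j-\tau_j)^+.$$
Since $R_j\ge1/g$, only $O(\log^*g)$ pools can be used. Moreover, $\sum_ib_i<3$, and jobs 1 and 2 cost at most $2\cdot\mathrm{span}$. Together with Lemma 6, this proves Theorem 2(a). □

### B.3 Necessity of the iterated logarithm

We may assume that $g$ is large. Let $U$ be the largest even integer with $2^U\le g$. All sizes are $1/g$ and scores $Y$ are uniform. For $u\in\{1,\dots,U\}$, *instance $u$* releases $g2^u$ jobs at time 0. A job is long, with lifetime $g$, if $1-Y\le2^{-u}$. Otherwise its lifetime is 1. The expected number of long jobs is $g$, so separating long from short gives $\mathbb E\,\mathrm{OPT}\le3g$.

Nothing that the algorithm sees while placing jobs depends on $u$. We can therefore run it on one sequence of $g2^U$ jobs and view every instance as a prefix. Job $j$ is present and long exactly for the instances in the interval
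$$I_j=\{u:\ j\le g2^u,\ 1-Y_j\le2^{-u}\}.$$
Define the *width* of a machine $M$ as $|\bigcup_{j\in M}I_j|$, and write the total width of all machines as $\omega U$. The cost averaged over the $U$ instances is at least $g\omega$. It suffices to show that $\omega=\Omega(\log^*g)$ with probability $1-o(1)$.

For $1\le u,h\le U/2$, let *group $(u,h)$* consist of the jobs with
$$g2^{u-1}<j\le g2^u,\qquad 2^{-u-h}<1-Y_j\le2^{-u-h+1}.$$
The groups are disjoint, and the members of group $(u,h)$ have $I_j=\{u,\dots,u+h-1\}$. The expected number of members is $g2^{-h-1}\ge\sqrt g/2$. With probability $1-o(1)$, every group has at least $g2^{-h-2}$ members. Assume this holds.

Fix $h\le U/2$ and put $H=16\omega2^h$. At most $\omega U/H$ machines have width above $H$, and they hold at most $gU2^{-h-4}$ jobs. They can thus contain at most $U/4$ of the groups $(u,h)$ entirely. For each of the remaining values of $u$, of which there are at least $U/4$, some member of group $(u,h)$ lies on a machine of width in $[h,H]$. Instance $u$ counts toward the width of that machine. Hence the machines with width in $[h,16\omega2^h]$ have total width at least $U/4$.

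If $\omega\ge\log^*g$, we are done. Otherwise, set $h_1=\log^*g+5$ and $h_{i+1}=4^{h_i}$. Then $h_{i+1}>16\omega2^{h_i}$, so the corresponding ranges of widths are disjoint. There are $\Omega(\log^*g)$ indices with $h_i\le U/2$, and each contributes $U/4$ to the total width. Thus $\omega=\Omega(\log^*g)$, which proves Theorem 2(b). □

## C Proof of Theorem 3

Take $\tau_j=\alpha p_j$. This is a nondecreasing function of the score, and $\mathrm{loss}(\tau)\le2\,\mathrm{loss}(\alpha\hat\ell)$. Lemma 6 covers the jobs that are not top. Put $T=T_n\le2\max_j\hat\ell_j$.

The machines for early jobs are used one after another, and they correspond to distinct powers of two that are at most $T$. By Lemma 3, they cost at most $\mathrm{span}+2\alpha T+\sum_j(L_j-\tau_j)^+$.

For the other top jobs, condition on the unordered requests, which fixes $T$. For $0<t<\alpha T$, let $F=\{j:\tau_j>t\}$, with total size $W_t$. Suppose $j\in F$ is top and not early. The jobs $i\le j$ with $p_i=p_j$ belong to $F$, and their total size exceeds $p_j/(2T_j)>t/(2\alpha T)$. Lemma 7, with $a=t/(2\alpha T)$ and $b=2$, gives
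$$\mathbb EN_t\le18+16\ln(2\alpha T/t)+16W_t.$$
For $t\ge\alpha T$ we have $N_t=0$. Thus $\int_0^\infty\mathbb EN_t\,dt=O(\alpha T+\sum_js_j\tau_j)$, and Lemma 3 completes the cost bound.

Under Assumption 1,
$$\mathrm{loss}(\alpha\hat\ell)=\alpha\,\mathbb E[s\hat\ell]\le\alpha\beta\,\mathbb E[sL].$$
Conditioning on all sizes and predictions also shows that $\mathbb E\max_j\hat\ell_j\le\beta\,\mathbb EL_{\max}\le\beta\,\mathbb E\,\mathrm{span}$. By (1), the ratio is $O(\alpha\beta)$.

For tightness, fix $\alpha,\beta\ge1$ and put $p=1/(\alpha\beta)$. Let $s=p$ and $\hat\ell=1$. Let $L=\alpha$ with probability $p$, and $L=\alpha p$ otherwise. Then $\alpha p\le\mathbb EL\le2\alpha p$, so Assumption 1 holds. For every $t\ge0$,
$$pt+\mathbb E(L-t)^+\ge pt+p(\alpha-t)^+\ge\alpha p,$$
while $\mathbb E[sL]\le2\alpha p^2$. Hence $\kappa\ge\alpha\beta/2$, and Theorem 1(b) gives a lower bound of $0.15\,\alpha\beta$. □
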